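# A characterization of the Leinster–Cobbold diversities of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model a community as a finite probability space with a symmetric similarity matrix, having entries in $[0,1]$ and diagonal $1$. We classify the diversity measures that are natural, continuous, monotone, multiplicative and local. Locality means that whether a change of similarities inside one subcommunity raises diversity does not depend on the similarities inside its complement. The same classification holds on finite metric spaces, with distances $0$ and $\infty$ allowed. Among measures with these five properties, the standard values on pairs of equally abundant species single out the Leinster–Cobbold diversities $D_q^Z$ with $q\in\mathbb R$. Moreover, two distinct measures with the five properties have the same finite maximum on every set of species only if, up to a common power and unit of distance, both are Leinster–Cobbold diversities. This is a converse to the maximum diversity theorem.

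## Introduction

For a community described by relative abundances alone, a short list of axioms forces a diversity measure to be a Hill number (Theorem 7.4.3 of Leinster [9]). But species differ from one another by varying amounts. Leinster and Cobbold [10] therefore supplemented the abundance distribution $p$ with a similarity matrix $Z$, and defined
$$
D_q^Z(p)=\Bigl(\sum_i p_i\,(Zp)_i^{\,q-1}\Bigr)^{1/(1-q)},
$$
interpreted as a limit when $q=1$. With $Z_{ij}=e^{-d_{ij}}$, the logarithms of these measures extend Rényi entropy to metric spaces. For symmetric $Z$, their maximum over $p$ is the same for all $q\ge0$, and it leads to the invariant called magnitude (Leinster and Meckes [11]; Chapter 6 of [9]).

In [9] and [10], the formula is supported by a list of good properties. That list does not determine it (Remark 6.3), and other formulas are in use. Why, then, should similarities be averaged linearly, and why should the results be combined by a power mean? Is the maximum diversity theorem special to this formula?

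We answer these questions using five properties, none of which mentions an order $q$, a mean, or the vector $Zp$. Four are familiar: naturality, continuity, monotonicity and multiplicativity. The fifth, *locality*, asks that changes of similarity inside one part of a community can be ranked without knowing the similarities inside the rest. It resembles the modularity of [9], but the two parts are no longer required to be completely dissimilar. We will prove:

- that the measures with these five properties are exactly the nonnegative powers of the members of two explicit families, namely a multiscale version of $D_q^Z$ and an exceptional family of order $3$ (Theorem 1.5);
- that if such a measure assigns diversity $2/(1+z)$ to two equally abundant species of similarity $z$, for every $z$, then it is $D_q^Z$ for some $q\in\mathbb R$ (Theorem 6.2);
- that if two distinct such measures have the same finite maximum on every metric space with at most three points, then up to a common power and unit of distance, they are $D_q^Z$ and $D_{q'}^Z$ (Theorem 7.1).

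The last result uses no numerical normalization at all.

Each theorem holds on two domains: all symmetric similarity matrices with entries in $[0,1]$ and diagonal $1$, and just those arising from metric spaces (distances $0$ and $\infty$ allowed). We do not treat nonsymmetric matrices, or smaller domains such as Euclidean sets. The limiting orders $q=\pm\infty$ are excluded by locality.

The proof has three stages. First, locality is converted into a linear equation (Section 2). That equation allows two distances to interact only when they share an endpoint, and a set of pairwise adjacent edges lies in a star or a triangle. Second, multiplicativity forces the measure to depend on stars alone or on triangles alone (Section 3). Third, we solve the two cases (Sections 4 and 5).

The nearest earlier results known to us are the theorem on Hill numbers just mentioned, and the characterization by Bossert, D'Ambrosio and La Ferrara [4] of the quadratic index on similarity matrices. The latter corresponds to $q=2$ and assumes additivity in $Z$. Mironov and Prokhorenkova [12] study different axioms, for which they construct examples. Sources for the techniques are given where they are used.

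## 1. Five properties of a diversity measure

It is convenient to record distances $d_{ij}=-\log Z_{ij}$ in place of similarities.

**Definition 1.1.** A **community** $X=(I,p,d)$ consists of a nonempty finite set $I$, a probability distribution $p$ of full support on $I$, and a symmetric function $d\colon I\times I\to[0,\infty]$ with $d_{ii}=0$. It is **metric** if $d$ satisfies the triangle inequality. We write $Z_{ij}=e^{-d_{ij}}$, and $Z^{(s)}_{ij}=e^{-sd_{ij}}$ for $s>0$.

A species of abundance zero is understood to be deleted. The **product** $X\otimes X'$ has set $I\times I'$, abundances $p_ip'_{i'}$ and distances $d_{ij}+d'_{i'j'}$, so that similarities multiply. We write $P_\ell$ for two equally abundant species at distance $\ell$, and $U_n$ for $n$ equally abundant species at mutual distance $\infty$. As in [9], $u_n$ is the uniform distribution and $M_t(p,x)$ is the power mean of order $t$.

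***For the rest of the paper***, $\mathscr C$ denotes either the class of all communities or the class of metric communities.

**Definition 1.2.** A function $D\colon\mathscr C\to(0,\infty)$ is:

1. **natural** if $D(I,p,d\theta)=D(J,\theta p,d)$ for every surjection $\theta\colon I\to J$, where $\theta p$ is the pushforward of $p$ and $(d\theta)_{ii'}=d_{\theta(i)\theta(i')}$;
2. **continuous** if for each fixed $I$, it is continuous in $(p,Z)$;
3. **monotone** if $d\le d'$ implies $D(I,p,d)\le D(I,p,d')$;
4. **multiplicative** if $D(X\otimes X')=D(X)D(X')$;
5. **local** if the following holds. Fix $(I,p)$, a partition $I=A\sqcup B$, and the distances between $A$ and $B$. Let $X(\alpha,\beta)$ be the community with distances $\alpha$ inside $A$ and $\beta$ inside $B$. Then
$$
D(X(\alpha,\beta))\le D(X(\alpha',\beta))\implies D(X(\alpha,\beta'))\le D(X(\alpha',\beta'))
$$
whenever these four communities belong to $\mathscr C$.

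We call $D$ **admissible** if it has all five properties.

In (1), we call $(I,p,d\theta)$ a **pullback** of $(J,\theta p,d)$. Naturality says that species may be renamed, or split into identical ones, without effect.

In (5), the roles of $\alpha,\alpha'$ and of $\beta,\beta'$ can be exchanged, so equalities and strict inequalities are preserved too. Locality is an analogue of subgroup consistency in welfare economics (Foster and Shorrocks [7]). It holds whenever diversity is a strictly monotone function of a sum of two contributions, each computed from the distances that involve one of the parts. The subcommunity gamma-diversities of Reeve et al. [15] give such a decomposition of $D_q^Z$.

**Example 1.3.** Let $q\in\mathbb R$, and let $\nu$ be a Borel probability measure on $(0,\infty)$. Define the **ordinariness** $o_i$ of species $i$, and a diversity measure $D_{q,\nu}$, by
$$
o_i=\exp\int\log (Z^{(s)}p)_i\,d\nu(s),\qquad D_{q,\nu}(X)=M_{1-q}(p,1/o).
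$$
When $\nu=\delta_1$, this is $D_q^Z(p)$.

The measure $D_{q,\nu}$ is admissible. Naturality and monotonicity are clear. Continuity follows by dominated convergence, since $p_i\le (Z^{(s)}p)_i\le1$. In a product, ordinariness multiplies, and power means are multiplicative. Finally, $o_i$ does not involve $\beta$ when $i\in A$, or $\alpha$ when $i\in B$. So $\sum p_io_i^{q-1}$ (or $\sum p_i\log o_i$, if $q=1$) is a function of $\alpha$ plus a function of $\beta$, which gives locality.

**Example 1.4.** For $\lambda\in(0,\infty)^3$, put
$$
T_\lambda(X)=\Bigl(\sum_{i,j,k}p_ip_jp_k\,Z_{ij}^{\lambda_1}Z_{jk}^{\lambda_2}Z_{ki}^{\lambda_3}\Bigr)^{-1/2}.
$$
This is unchanged by permuting the entries of $\lambda$. It has properties (1)–(4) by inspection. It is also local, since no summand involves both a distance inside $A$ and a distance inside $B$.

For positive semidefinite $Z$, the measure $T_{(1,1,1)}$ is the Vendi score of order $3$ (Pasarkar and Dieng [14]). The functions $T_\lambda^{-2}$ are among the semicharacters of metric measure spaces used by Evans and Molchanov [6].

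There are essentially no other examples.

**Theorem 1.5.** *Let $D\colon\mathscr C\to(0,\infty)$ be a function. The following are equivalent:*

*(i) $D$ is natural, continuous, monotone, multiplicative and local;*

*(ii) $D=(D_{q,\nu})^c$ or $D=(T_\lambda)^c$, for some $c\ge0$ and some $q,\nu$ or $\lambda$ as in Examples 1.3 and 1.4.*

The examples show that (ii) implies (i). The converse occupies Sections 2–5. ***Throughout those sections***, $D$ is admissible and not identically $1$. (The constant $1$ is the case $c=0$.)

## 2. Islands and means

Locality is a statement about inequalities. Here we turn it into an equation.

Write $w_1X_1\oplus\cdots\oplus w_nX_n$ for the disjoint union of communities $X_i$, with relative sizes $w_i$ and at mutual distance $\infty$. We call the $X_i$ **islands**.

**Lemma 2.1.** *$D(U_1)=1$, and the image of $D$ is $[1,\infty)$.*

*Proof.* Multiplicativity gives $D(U_1)=1$. By naturality, $D=1$ when all distances are zero, so $D\ge1$ by monotonicity. Choose $X$ with $D(X)>1$. Replacing $d$ by $\min\{d,r\}$ for $r\in[0,\infty]$ gives a path in $\mathscr C$, so the image contains $[1,D(X)]$. The image is also closed under multiplication. ∎

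**Lemma 2.2.** *For rational $w\in(0,1]$ and $X,X',Y\in\mathscr C$,*
$$
D\bigl(wX\oplus(1-w)Y\bigr)\le D\bigl(wX'\oplus(1-w)Y\bigr)\iff D(X)\le D(X').
$$

*Proof.* Write $X\preceq_wX'$ for the left-hand statement. We can pull $X$ and $X'$ back to the product of their underlying probability spaces, and likewise any two choices of $Y$. Locality then shows that $\preceq_w$ does not depend on $Y$. It is a total preorder.

Let $k\ge1$. The community $U_k\otimes(wX\oplus(1-w)Y)$ contains $k$ islands $X$, each of size $w/k$. If $X\preceq_{w/k}X'$, replace these islands by $X'$ one at a time and cancel the factor $D(U_k)$. This gives $X\preceq_wX'$. The same argument applies to strict inequalities, so $\preceq_{w/k}$ equals $\preceq_w$. Hence $\preceq_{k/n}$, $\preceq_{1/n}$ and $\preceq_1$ coincide whenever $1\le k\le n$. ∎

We use Theorem 5.3.2 of [9]: *a sequence of functions $M\colon(0,\infty)^n\to(0,\infty)$, $n\ge1$, that is symmetric, strictly increasing, homogeneous and decomposable is $M_t(u_n,-)$ for some $t\in\mathbb R$.* Decomposable means that when the arguments are divided into blocks, replacing each argument by $M$ of its block does not change the value.

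**Proposition 2.3.** *There exists $t\in\mathbb R$ such that for all $n$ and $X_1,\dots,X_n\in\mathscr C$,*
$$
D\bigl(\tfrac1nX_1\oplus\cdots\oplus\tfrac1nX_n\bigr)=D(U_n)\,M_t\bigl(u_n,(D(X_1),\dots,D(X_n))\bigr).
$$

*Proof.* By Lemmas 2.1 and 2.2, the left-hand side is $D(U_n)M(D(X_1),\dots,D(X_n))$ for a symmetric, strictly increasing function $M$ on $[1,\infty)^n$. Multiplicativity gives $M(x,\dots,x)=x$ and $M(rx_1,\dots,rx_n)=rM(x_1,\dots,x_n)$ for $r\ge1$.

A block of $k$ islands with diversities $x_1,\dots,x_k$ forms a single island of size $k/n$ and diversity $D(U_k)M(x_1,\dots,x_k)$. So does a block of $k$ islands each having diversity $M(x_1,\dots,x_k)$. Hence $M$ is decomposable, by Lemma 2.2.

Extend $M$ to $(0,\infty)^n$ by homogeneity. All these properties persist, and the quoted theorem applies. ∎

Fix this $t$, and put
$$
\Phi=\begin{cases}D^t&\text{if }t\ne0,\\ \log D&\text{if }t=0.\end{cases}
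$$

**Lemma 2.4.** *In the situation of Definition 1.2(5),*
$$
\Phi(X(\alpha,\beta))+\Phi(X(\alpha',\beta'))=\Phi(X(\alpha',\beta))+\Phi(X(\alpha,\beta')).
$$

*Proof.* The communities
$$
\tfrac12X(\alpha,\beta)\oplus\tfrac12X(\alpha',\beta),\qquad \tfrac12X(\alpha',\beta)\oplus\tfrac12X(\alpha,\beta)
$$
are isomorphic, so have the same diversity. Divide each into the two copies of $A$ on the one hand, and the two copies of $B$ on the other. By locality, the diversities remain equal when $\beta$ is changed to $\beta'$ on the second island of each. Now apply Proposition 2.3. ∎

The passage from ordinal separability to additivity is a classical theme (Debreu [5]), although the argument above does not need that theory.

## 3. Stars and triangles

Fix $n\ge3$. Regard finite distances on $\{1,\dots,n\}$ as a vector $d$ indexed by the edges of the complete graph. Let $\Omega$ be the open convex cone of such vectors with all entries positive and, if $\mathscr C$ is the metric class, all triangle inequalities strict. The **star** at a vertex is the set of edges containing it.

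Let $K\subseteq[0,\infty)^3$ be the cone of triples of finite distances allowed in a three-species member of $\mathscr C$. The projection of $\Omega$ to the coordinates of a triangle is the whole interior of $K$, as we see by making all other distances equal and large. Its projection to a star is all of $(0,\infty)^{n-1}$, as we see by placing the other points on orthogonal axes.

The next lemma is a version, on this cone, of the Hammersley–Clifford decomposition (see Besag [3]).

**Lemma 3.1.** *Let $f\colon\Omega\to\mathbb R$ be smooth, with $\partial_e\partial_{e'}f=0$ whenever $e$ and $e'$ are disjoint edges. Then $f$ is a sum of functions each depending only on one star or one triangle.*

*Proof.* For a set $J$ of edges, write $\partial_J=\prod_{e\in J}\partial_e$. Fibres of coordinate projections of $\Omega$ are convex. So a function whose derivatives in some coordinates vanish is a function of the remaining coordinates.

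*Triangles.* Let $\kappa$ be a triangle. Every other edge is disjoint from some side of $\kappa$, so $\partial_\kappa f$ depends only on the sides of $\kappa$. We can find a smooth function $f_\kappa$ of these three variables with $\partial_\kappa f_\kappa=\partial_\kappa f$, by integrating in each variable in turn. (To integrate in $x$ with $y,z$ fixed, start from $x=\sqrt{y^2+z^2}$, which lies in the interior of $K$.) After subtracting all the $f_\kappa$, we may assume that $\partial_\kappa f=0$ for every triangle $\kappa$.

*Stars.* Fix a vertex $i$, and let $x\in(0,\infty)^{n-1}$ denote the variables of its star. Let $J$ be a subset of the star containing two edges $ij$ and $ik$. An edge outside the star either is $jk$ or is disjoint from one of these two. Hence $\partial_Jf$ is a function $\psi_J(x)$. Put
$$
f_i(x)=\sum_{|J|\ge2}\int_{\mathbf 1}^{x_J}\psi_J(y_J,\mathbf 1)\,dy_J,
$$
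where each variable in $J$ is integrated from $1$, and those outside $J$ are set to $1$. For distinct edges $e,e'$ of the star, the fundamental theorem of calculus in each of the other variables gives $\partial_e\partial_{e'}f_i=\psi_{\{e,e'\}}$.

Two distinct edges lie in at most one star. So all mixed second derivatives of $f-\sum f_i$ vanish, and this difference is a sum of functions of single edges. ∎

To combine this with multiplicativity, we restate it algebraically. Call a community **tame** if its abundances are rational and its distances finite. Let $\mathcal A$ be the real vector space with basis the isomorphism classes of tame members of $\mathscr C$. It is an algebra under $\otimes$. Extend $\Phi$ linearly to $\mathcal A$. If $t\ne0$, then $\Phi$ is an algebra homomorphism.

The **law** of species $i$ is $\mu_i=\sum_jp_j\delta_{d_{ij}}$, the distribution of its distance to a random individual. Define formal sums
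$$
\sigma(X)=\sum_ip_i[\mu_i],\qquad \tau(X)=\sum_{i,j,k}p_ip_jp_k\,[d_{ij},d_{jk},d_{ki}].
$$
The first lies in the monoid algebra of finitely supported probability measures on $[0,\infty)$ under convolution. The second lies in the monoid algebra $\mathbb R[K]$. Both $\sigma$ and $\tau$ extend to algebra homomorphisms on $\mathcal A$, and both are unchanged by pullback.

**Proposition 3.2.** *$\Phi$ vanishes on $\ker\sigma\cap\ker\tau$.*

*Proof.* Let $a=\sum_ra_rX_r$ lie in both kernels. By taking pullbacks, we may assume that $X_r=(\{1,\dots,n\},u_n,d^r)$ for a common $n\ge3$.

Count the stars, edges and triangles of $X_r$ with weight $a_r$. The equation $\sigma(a)=0$ says that the stars carrying any given multiset of distances have total weight zero. It follows that $\sum a_r=0$, and that the edges of any given length have total weight zero. So the triples with a repeated index contribute nothing to $\tau(a)$. The equation $\tau(a)=0$ then says that the triangles carrying any given multiset of distances have total weight zero.

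These statements remain true when $\varepsilon>0$ is added to the length of every edge, and $d^r+\varepsilon\in\Omega$. Hence
$$
\sum_ra_rf(d^r+\varepsilon)=0\tag{1}
$$
for every $S_n$-invariant $f$ satisfying the hypotheses of Lemma 3.1. Indeed, averaging its decomposition over $S_n$ writes $f$ as one symmetric function summed over all stars, plus another summed over all triangles.

Let $F(d)=\Phi(\{1,\dots,n\},u_n,d)$. Take a smooth $S_n$-invariant probability density $\rho$ with compact support in $\Omega$, and put $f(d)=\int F(d+y)\rho(y)\,dy$. Then $f$ is smooth and invariant on $\Omega$. If $e$ and $e'$ are disjoint, Lemma 2.4 with $A=e$ gives $\partial_e\partial_{e'}f=0$. So (1) holds for $f$. Shrink the support of $\rho$ to the origin, then let $\varepsilon\to0$. By continuity, $\Phi(a)=0$. ∎

**Proposition 3.3.** *Either $\Phi$ vanishes on $\ker\sigma$, or $t<0$ and $\Phi$ vanishes on $\ker\tau$.*

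*Proof.* Suppose that $t<0$. If $a\in\ker\sigma$ and $b\in\ker\tau$, then $a\otimes b$ lies in both kernels, so $\Phi(a)\Phi(b)=0$. Thus $\Phi$ vanishes on one of the two kernels.

Now suppose that $t\ge0$, and let $a=\sum a_rX_r\in\ker\sigma$. For large finite $\ell$, let $X^\ell$ consist of two copies of $X$ of equal size, with all distances between the copies equal to $\ell$. Then
$$
\sigma(X^\ell)=\sum_ip_i\bigl[\tfrac12\mu_i+\tfrac12\delta_\ell\bigr],
$$
$$
\tau(X^\ell)-\tfrac14\tau(X)=\tfrac14\sum_{i,j}p_ip_j\bigl([d_{ij},\ell,\ell]+[\ell,d_{ij},\ell]+[\ell,\ell,d_{ij}]\bigr).
$$
Both right-hand sides are linear functions of $\sigma(X)$. So $\sum a_rX_r^\ell-\frac14a$ lies in both kernels, giving $\sum a_r\Phi(X_r^\ell)=\frac14\Phi(a)$.

As $\ell\to\infty$, the left-hand side tends to $\Phi(U_2\otimes a)=D(U_2)^t\Phi(a)$. (When $t=0$, this equality uses $\sum a_r=0$.) Since $D(U_2)^t\ge1$, we conclude that $\Phi(a)=0$. ∎

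## 4. The triangle case

The second alternative of Proposition 3.3 produces the exceptional family.

**Proposition 4.1.** *If $\Phi$ does not vanish on $\ker\sigma$, then $D=(T_\lambda)^c$ for some $c>0$ and $\lambda\in(0,\infty)^3$.*

*Proof.* By Proposition 3.3, $t<0$ and $\Phi=\phi\circ\tau$ for an algebra homomorphism $\phi\colon\tau(\mathcal A)\to\mathbb R$.

*Step 1: finding a character.* The image $\tau(\mathcal A)$ lies in the subalgebra of $S_3$-invariants of $\mathbb R[K]$. For $v\in K$, let $X_v$ consist of three equally abundant species with distances $v$. By inclusion-exclusion,
$$
\sum_{\pi\in S_3}[\pi v]=27\,\tau(X_v)-8\sum_{k=1}^3\tau(P_{v_k})+3\,\tau(U_1).
$$
So $\tau(\mathcal A)$ is the whole invariant subalgebra. The formula also shows that the real function $\Theta(v)=\phi\bigl(\sum_\pi[\pi v]\bigr)$ is continuous on $K$.

A commutative ring is integral over its invariants under a finite group, and a homomorphism into an algebraically closed field extends along an integral extension ([1], Chapter 5, Exercises 12 and 2). So $\phi$ extends to a homomorphism $\mathbb R[K]\to\mathbb C$. This gives a function $\chi\colon K\to\mathbb C$ with
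$$
\chi(0)=1,\qquad\chi(v+v')=\chi(v)\chi(v'),\qquad\Theta(v)=\sum_\pi\chi(\pi v).
$$

*Step 2: the character is exponential.* Let $\chi_1=\chi,\dots,\chi_m$ be the distinct functions among the $\chi\circ\pi$, with multiplicities $n_k$. Distinct characters of a monoid are linearly independent, so there are $v^1,\dots,v^m\in K$ for which the matrix $(\chi_k(v^l))$ is invertible. The equations
$$
\Theta(v+v^l)=\sum_kn_k\chi_k(v^l)\chi_k(v)
$$
express $\chi$ as a linear combination of translates of $\Theta$. Hence $\chi$ is continuous.

It never vanishes, because $\chi(v)=\chi(v/N)^N$ and $\chi(0)=1$. So it extends to a continuous homomorphism from $\mathbb R^3=K-K$ to $\mathbb C^\times$. Thus $\chi(v)=e^{-\langle\lambda,v\rangle}$ for some $\lambda\in\mathbb C^3$, and for all tame $X$,
$$
\Phi(X)=\sum_{i,j,k}p_ip_jp_k\,e^{-\lambda_1d_{ij}-\lambda_2d_{jk}-\lambda_3d_{ki}}.\tag{2}
$$

*Step 3: the exponents are real.* Since $t<0$, the function $\Phi$ is decreasing in the distances. Take three species with abundances $(\varepsilon,\varepsilon,1-2\varepsilon)$ and distances $v$. The terms of (2) involving $d_{12}$ sum to $\varepsilon^2\Theta(v)+O(\varepsilon^3)$. It follows that $\Theta$ is decreasing in each variable.

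As $\Theta$ is real, linear independence shows that $\bar\lambda$ is a permutation of $\lambda$. Suppose that $\lambda$ is not real. Then its imaginary part is a permutation of $(0,b,-b)$ for some $b\neq0$. Take the interior point $v=(4,3,2)$ of $K$, and put $\zeta_\pi=\langle\pi\lambda,v\rangle$. Each $\zeta_\pi$ has imaginary part $\pm b$ or $\pm2b$, and for $r>0$,
$$
0\le-\frac{d}{dr}\Theta(rv)=\sum_\pi\zeta_\pi e^{-r\zeta_\pi}.
$$
Multiply by $\exp(r\min_\pi\operatorname{Re}\zeta_\pi)$. As $r\to\infty$, the result is $Q(r)+o(1)$, where $Q$ is a real periodic trigonometric polynomial of mean zero. Terms with the same exponent have the same nonzero coefficient, so $Q\ne0$. Hence $Q$ takes some negative value periodically, a contradiction.

*Step 4: the exponents are positive.* For the same $v$,
$$
0\le-(\partial_1\Theta)(rv)=\sum_\pi(\pi\lambda)_1e^{-r\zeta_\pi}.
$$
By the rearrangement inequality, the least $\zeta_\pi$ occurs exactly when the entries of $\pi\lambda$ are in increasing order. Letting $r\to\infty$ gives $\min_k\lambda_k\ge0$.

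If some $\lambda_k$ were zero, say $\lambda_3$, then (2) would read
$$
\Phi(X)=\sum_jp_j\int e^{-\lambda_1x}\,d\mu_j(x)\int e^{-\lambda_2x}\,d\mu_j(x),
$$
and $\Phi$ would vanish on $\ker\sigma$. So every $\lambda_k$ is positive. By (2), $D=(T_\lambda)^{-2/t}$ on tame communities, and by continuity on all of $\mathscr C$. ∎

## 5. The star case

***For the rest of this section***, suppose that $\Phi$ vanishes on $\ker\sigma$.

Call a tame community **regular** if all its species have the same law. Two regular members of $\mathscr C$ with the same law have the same diversity. We would like to regard this as a function of the law, but not every law occurs in a regular metric community. We first show that this obstacle can be removed by convolution.

Let $\mathcal P$ be the set of distributions
$$
\mu=\frac1n\sum_{j=0}^{n-1}\delta_{x_j},\qquad 0=x_0<x_1\le\cdots\le x_{n-1},
$$
where $n$ is a power of $2$ and the $x_j$ are rational. It is closed under convolution. Let $R(\mu)$ be the community on $\{0,\dots,n-1\}$ with uniform abundances and distances $d_{ij}=x_{i\veebar j}$, where $\veebar$ is binary addition without carries. It is regular with law $\mu$.

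**Lemma 5.1.** *Given finitely many $\mu\in\mathcal P$, there exists $\gamma\in\mathcal P$ such that $R(\gamma)$ and all the $R(\mu*\gamma)$ are metric.*

*Proof.* Include $\delta_0$ among the given distributions, and rescale so that they are all supported on the integers. Represent each $\mu$ by the polynomial $f(z)=\sum_jz^{x_j}$, of degree $m$, say. Choose $k\ge1$ and then $N$ so that $N+1$ is a power of $2$ and, for each of the given $\mu$,
$$
k\ge2m,\qquad N\ge2^kf(1).
$$
Let $\gamma$ correspond to $(1+Nz)^k$. Write $f(z)(1+Nz)^k=\sum_jz^{y_j}$, with the $y_j$ in increasing order. The triangle inequality for $R(\mu*\gamma)$ amounts to $y_{i\veebar j}\le y_i+y_j$.

Put $a=y_i$, $b=y_j$ and $r=a+b$, where $a\le b$ without loss of generality. The inequality is trivial if $a=0$ (for then $i=0$) or if $r\ge k+m$. Otherwise, the coefficient of $z^r$ is at least $N^r$ when $r\le k$, and at least $N^{r-m}$ when $r>k$. In the second case, $r-m>r/2\ge a$. So in both cases the coefficient is at least $N^{a+1}$. Therefore
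$$
i<\#\{l:y_l\le a\}\le f(1)2^kN^a\le\#\{l:y_l=r\},\qquad j<\#\{l:y_l<r\}.
$$
Hence $i\veebar j\le i+j<\#\{l:y_l\le r\}$, which gives $y_{i\veebar j}\le r$. ∎

Write $\mu\le\mu'$ for stochastic domination: $\mu[0,x]\ge\mu'[0,x]$ for all $x$.

**Lemma 5.2.** *There is a function $G\colon\mathcal P\to\mathbb R$ such that*
$$
G(\mu)=\log D(R)-\log D(Y)
$$
*whenever $Y\in\mathscr C$ is regular with some law $\gamma$ and $R\in\mathscr C$ is regular with law $\mu*\gamma$. It satisfies $G(\mu*\mu')=G(\mu)+G(\mu')$, and $G(\mu)\le G(\mu')$ whenever $\mu\le\mu'$.*

*Proof.* Such a pair $(Y,R)$ exists by Lemma 5.1. If $(Y',R')$ is another, then $R\otimes Y'$ and $R'\otimes Y$ are regular with the same law, so $D(R)D(Y')=D(R')D(Y)$. Thus $G$ is well-defined. Taking products of pairs proves additivity.

Let $\mu\le\mu'$, and choose $\gamma$ for both as in Lemma 5.1. Then $\mu*\gamma\le\mu'*\gamma$. Consider the increasing lists that define $R(\mu*\gamma)$ and $R(\mu'*\gamma)$. Writing each entry of a list twice replaces the community by its pullback along $i\mapsto\lfloor i/2\rfloor$, so we may assume that the lists have the same length. The first is then entrywise at most the second. By monotonicity, $D(R(\mu*\gamma))\le D(R(\mu'*\gamma))$. ∎

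For $\mu\in\mathcal P$ and $s\in\mathbb R$, put
$$
L_\mu(s)=-\log\int e^{-sx}\,d\mu(x),\qquad h(s)=\log\frac{2}{1+e^{-s}}.
$$
For rational $\ell>0$, let $b_\ell=\frac12(\delta_0+\delta_\ell)\in\mathcal P$. Then $L_{b_\ell}(s)=h(s\ell)$ and $G(b_\ell)=\log D(P_\ell)$.

The next lemma is a variant of Theorem 1 of Mu, Pomatto, Strack and Tamuz [13] on monotone additive statistics. Our domain $\mathcal P$ is smaller than theirs, so we give a proof. It follows their strategy of comparing distributions after convolution with a third (see also Aubrun and Nechita [2]), and then applying the Riesz representation theorem.

**Lemma 5.3.** *There is a finite positive measure $\nu'$ on $(0,\infty)$ such that $G(\mu)=\int L_\mu\,d\nu'$ for all $\mu\in\mathcal P$.*

*Proof.* The quotient $\Lambda_\mu=L_\mu/h$ extends continuously to $[-\infty,\infty]$. Its values at $-\infty$, $0$ and $\infty$ are the maximum of the support of $\mu$, twice the mean of $\mu$, and $-\log_2\mu\{0\}$. We have $\Lambda_{\mu*\mu'}=\Lambda_\mu+\Lambda_{\mu'}$ and $\Lambda_{b_1}=1$. We claim that
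$$
\Lambda_\mu\le\Lambda_{\mu'}\implies G(\mu)\le G(\mu').\tag{3}
$$

Suppose first that $\Lambda_\mu<\Lambda_{\mu'}$ everywhere. Choose $m$ such that both supports lie in $\frac1m\mathbb Z$, and put $f(z)=\int z^{mx}d\mu(x)$ and $g(z)=\int z^{mx}d\mu'(x)$. Substituting $z=e^{-s/m}$ shows that $f>g$ on $[0,1)$, that $f<g$ on $(1,\infty)$, and that $f'(1)<g'(1)$. So the polynomial $(f-g)/(1-z)$ is positive on $[0,\infty)$.

By Pólya's theorem ([8], Theorem 56), a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a sufficiently high power $(1+z)^N$. Here, the coefficient of $z^l$ is $2^N$ times
$$
(\mu*b_{1/m}^{*N})[0,l/m]-(\mu'*b_{1/m}^{*N})[0,l/m].
$$
Hence $\mu*b_{1/m}^{*N}\le\mu'*b_{1/m}^{*N}$, and $G(\mu)\le G(\mu')$ by Lemma 5.2. For the general case of (3), apply this to $\mu^{*k}$ and $\mu'^{*k}*b_1$, divide by $k$, and let $k\to\infty$.

By (3), the assignment $\Lambda_\mu\mapsto G(\mu)$ extends to a well-defined positive $\mathbb Q$-linear functional on the rational span of the $\Lambda_\mu$. This span contains $1$, so the functional is bounded by $G(b_1)$ times the supremum norm. Extend it to the closure by continuity, and then to $C[-\infty,\infty]$ by the Hahn–Banach theorem. The extension has norm equal to its value at $1$, so it is positive. Thus $G(\mu)=\int\Lambda_\mu\,d\rho$ for a finite positive measure $\rho$ on $[-\infty,\infty]$.

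Now take $\mu=b_\ell$. As $\ell\to\infty$, the nonnegative functions $\Lambda_{b_\ell}$ increase to $\infty$ on $[-\infty,0]$ and to $(\log2)/h$ on $(0,\infty)$. But $G(b_\ell)\le\log D(U_2)$. So $\rho[-\infty,0]=0$, and $d\nu'=d\rho/h$ is a finite measure on $(0,\infty)$. Finally, $\rho\{\infty\}\le G(b_\ell)$, which tends to $0$ as $\ell\to0$ by continuity of $D$. ∎

**Proof of Theorem 1.5.** By Proposition 4.1, we need only consider the case of this section. Let $X\in\mathscr C$ have uniform abundances on $2^k$ species, with all off-diagonal distances positive and rational. Each law $\mu_i$ then belongs to $\mathcal P$. Choose $\gamma$ for these laws as in Lemma 5.1. Then
$$
X\otimes R(\gamma)-\sum_ip_i\,R(\mu_i*\gamma)\in\ker\sigma.
$$
Applying $\Phi$ shows that $D(X)D(R(\gamma))$ is the power mean of order $t$ of the numbers $D(R(\mu_i*\gamma))$. Hence
$$
D(X)=M_t\bigl(p,(e^{G(\mu_i)})_{i\in I}\bigr).
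$$
Write $\nu'=c\nu$, where $c\ge0$ and $\nu$ is a probability measure. Lemma 5.3 gives $e^{G(\mu_i)}=o_i^{-c}$. Thus
$$
D(X)=M_{tc}(p,1/o)^c=D_{q,\nu}(X)^c,\qquad\text{where }q=1-tc.
$$

This equation extends by continuity to all permitted distances on $2^k$ equally abundant species. It then extends by naturality to all dyadic abundances, and by continuity to all of $\mathscr C$. ∎

## 6. Characterization of the Leinster–Cobbold diversities

So far, nothing has fixed the scale on which similarity is measured. Section 6.1 of [9] observes that choosing a similarity $z$ amounts to choosing the diversity $2/(1+z)$ of the two species in equal proportions. We now show that the diversities of such pairs determine every parameter except the order.

**Lemma 6.1.** *Let $D$ be admissible and not identically $1$. The function $\ell\mapsto D(P_\ell)$ determines which family in Theorem 1.5(ii) contains $D$. It also determines $c$, and either $\nu$ or the unordered triple $\lambda$, as appropriate.*

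*Proof.* We have
$$
\log D_{q,\nu}(P_\ell)=\int h(s\ell)\,d\nu(s),\tag{4}
$$
$$
\log T_\lambda(P_\ell)=-\tfrac12\log\Bigl(\tfrac14+\tfrac14\sum_{j<k}e^{-(\lambda_j+\lambda_k)\ell}\Bigr).\tag{5}
$$
Both tend to $\log2$ as $\ell\to\infty$, so $c$ is determined. The function (5) determines the three pairwise sums of the $\lambda_j$, and hence $\lambda$ up to order.

Applying $\ell\frac{d}{d\ell}$ to (4) gives $\int\psi(\log\ell+\log s)\,d\nu(s)$, where $\psi(y)=e^y/(\exp(e^y)+1)$. This is the convolution of $\psi$ with the distribution of $-\log s$. Since $\psi$ is positive and decays exponentially in both directions, its Fourier transform is analytic with isolated zeros. Hence (4) determines $\nu$.

It remains to show that (4) and (5) are never the same function. The uniform distribution on $0$ and the three pairwise sums has third cumulant $-\frac34\lambda_1\lambda_2\lambda_3$. So (5) has an expansion
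$$
A\ell-B\ell^2-\tfrac1{16}\lambda_1\lambda_2\lambda_3\,\ell^3+O(\ell^4)\qquad(\ell\to0).
$$
On the other hand, $h(x)=x/2-\log\cosh(x/2)$. For $x\ge0$, we have $0\le h(x)\le x/2$ and $0\le\log\cosh(x/2)\le x^2/8$, and both upper bounds are asymptotically exact as $x\to0$. If (4) had the expansion above, these bounds and Fatou's lemma would give first $A=\frac12\int s\,d\nu$, and then $B=\frac18\int s^2\,d\nu$. But then (4) would be at least $A\ell-B\ell^2$ for all $\ell$, contradicting the sign of the cubic term. ∎

**Theorem 6.2.** *Let $D\colon\mathscr C\to(0,\infty)$ be a function. The following are equivalent:*

*(i) $D$ is natural, continuous, monotone, multiplicative and local, and for each $z\in[0,1]$, two equally abundant species of similarity $z$ have diversity $2/(1+z)$;*

*(ii) there exists $q\in\mathbb R$ such that $D(X)=D_q^Z(p)$ for all $X\in\mathscr C$.*

*Proof.* Example 1.3 and equation (4), with $\nu=\delta_1$, show that (ii) implies (i). Conversely, (i) says that $D$ is admissible and agrees with $D_{1,\delta_1}$ on every $P_\ell$. By Theorem 1.5 and Lemma 6.1, $D=D_{q,\delta_1}$ for some $q$. ∎

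To restrict to $q\ge0$, add the condition that no two-species community has diversity greater than $2$. This holds for $q\ge0$ (Lemma 6.2.3 of [9]), whereas Hill numbers of negative order are unbounded on two species.

**Remark 6.3.** Locality cannot be omitted, or replaced by the properties listed in [10]. Consider
$$
E(X)=\Bigl(\sum_{i,j,k,l}p_ip_jp_kp_l\,Z_{ij}Z_{jk}Z_{kl}\Bigr)^{-1/3}.
$$
It satisfies the other conditions of Theorem 6.2(i). It reduces to the Hill number of order $4$ when $Z$ is the identity matrix, and obeys the same chain rule over islands as $D_4^Z$. But it is not $D_4^Z$, since with $o=Zp$,
$$
D_4^Z(p)^{-3}-E(X)^{-3}=\tfrac12\sum_{i,j}p_ip_jZ_{ij}(o_i-o_j)^2.
$$

**Remark 6.4.** Each of the other four conditions in Theorem 1.5 is also needed. In each case below, only the condition named fails.

- Naturality: the Hill number $D_1(p)$, ignoring $d$.
- Continuity: $D_1^W(p)$, where $W_{ij}$ is $1$ if $d_{ij}=0$ and $0$ otherwise.
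- Monotonicity: $1/D_1^Z(p)$.
- Multiplicativity: $D_1^W(p)$, where $W_{ij}=1/(1+d_{ij})$.

## 7. A converse to the maximum diversity theorem

The maximum diversity theorem states that *for a symmetric similarity matrix $Z$, one distribution maximizes $D_q^Z$ for all $q\in[0,\infty]$, and the maximum value does not depend on $q$* (Theorem 1 of [11]; Theorem 6.3.2 of [9]). For two species of similarity $z$, that value is $2/(1+z)$.

We now show that among admissible measures, this phenomenon occurs nowhere else. Write $D_{\max}(I,d)=\sup_pD(I,p,d)$, the supremum being over all distributions on $I$.

**Theorem 7.1.** *Let $D$ and $D'$ be distinct admissible functions on $\mathscr C$. The following are equivalent:*

*(i) $D_{\max}(I,d)=D'_{\max}(I,d)<\infty$ for every $(I,d)$ underlying a member of $\mathscr C$;*

*(ii) the same holds for every metric space with at most three points, infinite distances included;*

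*(iii) there exist $c,s>0$ and distinct $q,q'\in[0,\infty)$ such that for all $X\in\mathscr C$,*
$$
D(X)=D_q^{Z^{(s)}}(p)^c,\qquad D'(X)=D_{q'}^{Z^{(s)}}(p)^c.
$$

*Proof.* The maximum diversity theorem shows that (iii) implies (i), and (i) implies (ii) trivially. Assume (ii).

*Step 1: two species.* Express $D$ and $D'$ as in Theorem 1.5, and consider two points at infinite distance. If one of the exponents $c$ were zero, both maxima would be $1$, so both exponents would be zero and $D=D'$. Hence both exponents are positive. Since the maxima are finite, any order $q$ that occurs is nonnegative.

On two points at distance $\ell$, each such measure is maximized by the uniform distribution. For the exceptional family, this follows from
$$
T_\lambda^{-2}=1-p_1p_2\Bigl(3-\sum_{j<k}e^{-(\lambda_j+\lambda_k)\ell}\Bigr).
$$
For the other family, monotonicity of power means in their order, Hölder's inequality and the two-species maximum give
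$$
\log D_{q,\nu}\le\log D_{0,\nu}\le\int\log D_0^{Z^{(s)}}(p)\,d\nu(s)\le\int h(s\ell)\,d\nu(s),
$$
and the last expression is the value at $u_2$.

So $D(P_\ell)=D'(P_\ell)$ for all $\ell$. Since $D\ne D'$, Lemma 6.1 gives $D=(D_{q,\nu})^c$ and $D'=(D_{q',\nu})^c$ with $q\ne q'$. We may assume that $0\le q<q'$ and $c=1$. It remains to prove that $\nu$ is a point mass.

*Step 2: three species.* For small $\eta$, take distances $d_{12}=1+\eta$ and $d_{13}=d_{23}=1$. Since $q'>0$ and $p_i\le o_i\le1$, the function $D'$ is jointly continuous in $(p,\eta)$, even at the boundary of the simplex. Let $p^\eta$ be any maximizer. Then
$$
D_{\max}\ge D(p^\eta)\ge D'(p^\eta)=D_{\max}.
$$
Power means of different orders agree only on vectors that are constant on the support (Theorem 4.2.8 of [9]). So all species present in $p^\eta$ have the same ordinariness.

When $\eta=0$, each $o_i$ is the same strictly increasing function of $p_i$. A maximizer is therefore uniform on its support, and its diversity $1/o_i$ is strictly greatest when the support is full. Thus $u_3$ is the only maximizer at $\eta=0$, and $p^\eta\to u_3$ as $\eta\to0$.

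For small $\eta$, then, $p^\eta$ is an interior critical point. As the $o_i$ are equal there, the Lagrange condition says that
$$
g_k=\sum_ip_i\frac{\partial\log o_i}{\partial p_k}=\int\sum_i\frac{p_iZ^{(s)}_{ik}}{(Z^{(s)}p)_i}\,d\nu(s)
$$
is independent of $k$.

*Step 3: linearizing.* The functions $\log o_k$ and $g_k$ are continuously differentiable near $(u_3,0)$, because the derivatives of their integrands are bounded uniformly in $s$. Let $(\dot p,\dot\eta)\ne0$ be a limit point, as $\eta\to0$, of the unit vectors in the directions $(p^\eta-u_3,\eta)$. In this direction, the derivative of $\log o_k$ at $(u_3,0)$ is independent of $k$, and so is that of $g_k$.

Write $z=e^{-s}$ and $\omega=(1+2z)/3$. The derivative of $(Z^{(s)}p)_k$ is
$$
y_k=(1-z)\dot p_k-\tfrac13sz\dot\eta\quad(k=1,2),\qquad y_3=(1-z)\dot p_3.
$$
The derivative of $\log o_k$ is $\int(y_k/\omega)\,d\nu$. By symmetry of $Z^{(s)}$, the derivative of $g_k$ is
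$$
\int\Bigl(\frac{y_k}{\omega}-\frac{(1-z)y_k+z\sum_iy_i}{3\omega^2}\Bigr)d\nu=\int\frac{z}{\omega^2}\Bigl(y_k-\frac13\sum_iy_i\Bigr)d\nu.
$$

Comparing $k=1$ with $k=2$ gives $\dot p_1=\dot p_2$. Put $\xi=\dot p_1-\dot p_3$. Since $\sum\dot p_k=0$, we have $(\xi,\dot\eta)\ne0$. Comparing $k=1$ with $k=3$ gives
$$
\int\frac y\omega\,d\nu=0=\int\frac y\omega\cdot\frac z\omega\,d\nu,\qquad\text{where }y=y_1-y_3=(1-z)\Bigl(\xi-\frac{\dot\eta}{3}\cdot\frac{s}{e^s-1}\Bigr).
$$

By the first equation, $y$ vanishes at some $s_0>0$, so $\dot\eta\ne0$. As $s/(e^s-1)$ is strictly decreasing, $y$ changes sign at $s_0$ and has no other zero. The function $z/\omega=3/(e^s+2)$ is also strictly decreasing. So
$$
\frac y\omega\Bigl(\frac3{e^s+2}-\frac3{e^{s_0}+2}\Bigr)
$$
has one strict sign for all $s\ne s_0$. Its integral against $\nu$ is zero, and therefore $\nu=\delta_{s_0}$. ∎

**Remark 7.2.** By Theorem 6.3.13 of [9], the common maximum in Theorem 7.1 is the $c$th power of the largest magnitude of a principal submatrix of $Z^{(s)}$ that admits a nonnegative weighting. Thus, any finite maximum shared by two distinct admissible measures on all finite metric spaces is, up to a power and a unit of distance, computed by magnitude.
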